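# Robust PCA in High Dimension: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost by making a robust PCA algorithm deterministic. Feng, Xu and Yan (2012) derandomized HR-PCA, with no loss in its guarantee, for spherically symmetric signals. We show that lossless derandomization is impossible, unless P = NP, when the tail of the signal is controlled only along its leading principal component. Suppose that this component has at most Gaussian tail weight and that a fraction λ → 0 of the points are outliers. The optimal loss of expressed variance is then (2+o(1)) λ log(1/λ). It is attained by a randomized polynomial-time algorithm, and also by deterministic exhaustive search. The optimal loss in *deterministic polynomial time* is (1+o(1)) λ log²(1/λ). For every tail weight function and every λ < 1/2, we determine all three optimal losses up to universal constant factors.

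## 1. Introduction

This paper concerns the role of randomness in outlier-robust principal component analysis (PCA). The HR-PCA algorithm of Xu et al. (2010) removes suspicious points at random. Feng et al. (2012) replaced the removals by a deterministic reweighting and recovered the same bound on the expressed variance. Both analyses assume a spherically symmetric signal, so that one *tail weight function* describes every signal direction.

Statistically, only the tail along the leading principal component matters. The direction of largest trimmed variance is nearly optimal whatever the other directions look like. It is therefore natural to ask whether randomness can still be removed for free under this weaker assumption.

We prove that it cannot. For the usual light-tailed signals, an algorithm can have any two of three properties: determinism, polynomial running time and optimal accuracy. It cannot have all three unless P = NP. The price has a simple description. A deterministic polynomial-time algorithm performs as though the signal had been multiplied by an independent Gaussian variable.

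The reason is that one data set can be a contaminated sample from many laws. A deterministic algorithm commits to an answer $w$ on this data set, and under one of these laws the points with the largest projections on $w$ are the outliers. This does little harm if those projections have light tails. However, we make it NP-hard to find a direction whose projections avoid a Gaussian factor. A randomized algorithm escapes because the law is fixed before its coins are tossed. There is no conflict with the conjecture P = BPP, since the expressed variance is not a function of the input.

## 2. Related Work

Feng et al. (2012) state a loss of $O(\sqrt{\lambda\log(1/\lambda)})$ in their spiked model. Later algorithms allow a general covariance. Kong et al. (2020) assume bounded fourth moments. Jambulapati et al. (2020) obtain loss $O(\lambda\log(1/\lambda))$ for sub-Gaussian data, and Diakonikolas et al. (2023) do so in nearly linear time. These works constrain every direction, so our lower bound does not contradict them.

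Known computational barriers in robust statistics use Small-Set Expansion (Hardt & Moitra, 2013; Hopkins & Li, 2019) or statistical queries (Diakonikolas et al., 2017), or concern a particular objective (McCoy & Tropp, 2011). They do not separate deterministic from randomized algorithms. The closest result in spirit is that of Larsen et al. (2024), who show that deterministic *predictors* are hard to obtain in multi-distribution learning, even by randomized training. In our separation both algorithms output a single vector and are judged by the same criterion.

Our encoding of Label Cover as a subspace follows Guruswami et al. (2012) and Briët et al. (2015). We need soundness even for vectors concentrated on a few vertices. For this we combine the smoothing of Khot (2002) with a step inspired by fortification (Moshkovitz, 2014) and by the weighted game values of Dinur & Steurer (2014).

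Our algorithms use several known devices: Gaussian rounding of semidefinite programs (McCoy & Tropp, 2011; Depersin & Lecué, 2022), bounded independence (Diakonikolas et al., 2010), conditioning to reduce variance (Barak et al., 2011), and norm minimization as in list decoding (Karmalkar et al., 2019).

## 3. The Lower Bound and Matching Algorithms

We first give the model, then the algorithms, and then the main results.

### 3.1. Problem Setup

We estimate one principal component. Fix a rational $\lambda\in(0,1/2)$ and put $\epsilon=\lambda/(1-\lambda)$. There are $t=\lceil(1-\lambda)n\rceil$ authentic samples $z_1,\dots,z_t$, drawn independently from a mean-zero law $D$ on $\mathbb R^m$ with covariance $\Sigma\ne0$. An adversary sees them and knows the algorithm, but not its coins. It adds $n-t\le\epsilon t$ points and orders the result as $y_1,\dots,y_n$. The expressed variance of an output $w$ is

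$$\mathrm{E.V.}(w)=\frac{w^T\Sigma w}{\|w\|^2\,\|\Sigma\|},$$

and its *loss* is $1-\mathrm{E.V.}(w)$. Running time is measured in the bit length of rational input. Observation noise is added in Theorem 3.

For a random variable $X\ge0$, the mean after zeroing its top $\beta$ fraction is

$$T_\beta(X)=\int_0^\infty(\Pr[X>s]-\beta)_+\,ds=\sup_{c\ge0}\{\mathbb E\min(X,c)-\beta c\}.\tag{1}$$

Let $x$ have a reference law $\bar\mu$ with mean zero and variance one, and let $g$ be an independent standard Gaussian. Define

$$\mathcal L(\beta)=1-T_\beta(x^2),\qquad \mathcal L^\circ(\beta)=1-T_\beta(x^2g^2).$$

Both functions are continuous and concave on $[0,1]$, and rise from 0 to 1. In terms of the tail weight function of Feng et al., $\mathcal L(\beta)=1-\mathcal V(1-\beta)$.

We call $D$ *admissible* if some leading unit eigenvector $v$ of $\Sigma$ satisfies

$$T_\beta\big((v^Tz)^2\big)\ge(1-\mathcal L(\beta))\|\Sigma\|\quad\text{for all }\beta\in[0,1].$$

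A class of algorithms *attains* loss $l$ if, for every $\eta>0$, some algorithm in the class and some constant $C$ have the following property. For all $n\ge Cm$, all admissible $D$ and all adversaries, the loss is at most $l+\eta$ with probability at least $1-\eta$. We denote the least attainable loss by

- $\mathrm{Loss}_{\rm rand}$ for randomized polynomial-time algorithms;
- $\mathrm{Loss}_{\rm exh}$ for deterministic algorithms with unlimited time;
- $\mathrm{Loss}_{\rm det}$ for deterministic polynomial-time algorithms.

### 3.2. Algorithms and Main Results

Fix a small rational $\gamma>0$ with $\epsilon+7\gamma<1$. For $W\succeq0$ put

$$S_W(s)=\tfrac1t\#\{i: y_i^TWy_i>s\},\qquad F(W)=\int_0^\infty\big(S_W(s)-\epsilon-\gamma\big)_+ds .$$

As in (1), $F(W)=\sup_{c\ge0}\{\frac1t\sum_i\min(y_i^TWy_i,c)-(\epsilon+\gamma)c\}$. Hence $F$ is concave, homogeneous and piecewise linear. Up to normalization, $F(ww^T)$ is the Robust Variance Estimator used by Feng et al. The exhaustive algorithm maximizes it over unit vectors, to within a factor $1-\gamma$.

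**Algorithm 1 (randomized).** Put $\delta=\gamma^3$, $\tau_0=\frac1t\sum_i\|y_i\|^2$ and

$$\mathcal K_\tau=\{(a,W):W\succeq aa^T,\ \operatorname{tr}W\le1,\ F(W)\ge\tau\}.$$

Try $\tau=\tau_0,(1-\gamma)\tau_0,(1-\gamma)^2\tau_0,\dots$ in turn. If $\mathcal K_\tau$ is nonempty, explore a tree of vectors $b$ with root $0$ and depth $\lceil25/\delta^2\rceil$, discarding nodes with $\|b\|>2$. At node $b$:

1. Minimize $\|M\|_F$ over $\mathcal K_\tau$, where $M=W-ab^T-ba^T+bb^T$.
2. If $\|M\|_F\le\delta$, output $a+(W-aa^T)^{1/2}\xi$, with $\xi$ uniform in $\{\pm1\}^m$, and stop.
3. Otherwise diagonalize $M$. For each vector $u$ of the orthonormal eigenbasis with eigenvalue above $\delta^2/2$, create the children $b\pm\delta u/5$.

**Algorithm 2 (deterministic).** Let $G>0$ be a finitely supported rational random variable within Kolmogorov distance $\gamma$ of $g^2$.

1. Over $W\succeq0$ with $\operatorname{tr}W=1$, maximize the concave function
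$$F^\circ(W)=\int_0^\infty\big(\mathbb E_G\,S_{GW}(s)-\epsilon-5\gamma\big)_+ds.$$
2. For every $\xi$ in the set $\Omega$ of Lemma 4 below, form $w=W^{1/2}\xi$. Output the nonzero $w$ that maximizes $F(ww^T)/\|w\|^2$.

For $0<q<1$, define $c_q$ by $\Pr[|g|>c_q]=q$. With $\varphi$ the Gaussian density, put

$$h(q)=1-\mathbb E\big[g^2\,\big|\,|g|\le c_q\big]=\frac{2c_q\varphi(c_q)}{1-q}.$$

As $q\to0$, we have $h(q)\sim2q\log(1/q)$.

**Theorem 1** (Lower Bound for Deterministic Algorithms). *Assume* P ≠ NP. *Fix $\beta\in(0,1]$, $\eta>0$ and a polynomial sample size $n=n(m)\ge m$. For every deterministic polynomial-time algorithm there are arbitrarily large $m$, admissible laws $D$ with a simple leading eigenvalue, and adversaries such that, with probability $1-o(1)$,*

$$1-\mathrm{E.V.}\ \ge\ \mathcal L(\beta)\,h\Big(\frac{\epsilon}{\epsilon+\beta}\Big)-\eta .$$

**Theorem 2** (Attainable Performance). *Unconditionally,*

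$$\mathrm{Loss}_{\rm rand},\ \mathrm{Loss}_{\rm exh}\le\mathcal L(\epsilon),\qquad \mathrm{Loss}_{\rm det}\le\mathcal L^\circ(\epsilon).$$

*No class of algorithms attains a loss below $\sup_{0<\beta\le1}\mathcal L(\beta)\,\epsilon/(\epsilon+\beta)$.*

The upper and lower bounds match in the following sense.

**Corollary 1.** *Assume* P ≠ NP. *There is a universal $c>0$ such that, for all $\bar\mu$ and $\lambda$,*

$$\tfrac12\mathcal L(\epsilon)\le\mathrm{Loss}_{\rm rand},\ \mathrm{Loss}_{\rm exh}\le\mathcal L(\epsilon),\qquad c\,\mathcal L^\circ(\epsilon)\le\mathrm{Loss}_{\rm det}\le\mathcal L^\circ(\epsilon).$$

*Suppose that $\mathcal L(\beta)\sim\kappa\beta\log^p(1/\beta)$ as $\beta\to0$, with $\kappa>0$ and $p\ge0$. Then as $\lambda\to0$, with the convention $0^0=1$,*

$$\mathrm{Loss}_{\rm rand}\sim\mathrm{Loss}_{\rm exh}\sim\kappa\lambda\log^p\frac1\lambda,\qquad \mathrm{Loss}_{\rm det}\sim\frac{2\kappa p^p}{(p+1)^{p+1}}\,\lambda\log^{p+1}\frac1\lambda .$$

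We can also count the coins that are needed. In the setting of the next result, $\log_2\log(1/\lambda)\pm O(1)$ random bits are necessary and sufficient for the optimal order of loss.

**Corollary 2.** *Assume* P ≠ NP, *let $\bar\mu$ be uniform on $\{\pm1\}$, and let $k$ be a fixed power of two. The least expected loss attainable in polynomial time with $\log_2k$ random bits is $\Theta(\lambda+\lambda\log(1/\lambda)/k)$, with universal constants.*

The laws in Theorem 1 are discrete. With Gaussian noise, as in Feng et al., one might hope to extract coins from the data. This fails if the adversary can alter a vanishing fraction of the authentic points.

**Theorem 3** (Gaussian Noise). *Suppose that each authentic sample is observed with independent $\mathcal N(0,I_m)$ noise and rounded to $m$ binary places, that $\|\Sigma\|\to\infty$, and that the adversary may also replace $o(n)$ authentic samples. Then the upper bounds of Theorem 2 still hold. If* NP ⊄ BPP, *so does the conclusion of Theorem 1.*

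## 4. Examples

Corollary 1 gives the following optimal losses as $\lambda\to0$.

| Reference law $\bar\mu$ | Randomized polynomial time, or exhaustive search | Deterministic polynomial time |
|---|---|---|
| Uniform on $\{\pm1\}$ | $\lambda$ | $2\lambda\log(1/\lambda)$ |
| Uniform on an interval | $3\lambda$ | $6\lambda\log(1/\lambda)$ |
| Gaussian | $2\lambda\log(1/\lambda)$ | $\lambda\log^2(1/\lambda)$ |
| Laplace | $\frac12\lambda\log^2(1/\lambda)$ | $\frac4{27}\lambda\log^3(1/\lambda)$ |

The gap is already large at moderate $\lambda$. Take the first law with 5% outliers. Algorithm 1 guarantees 94% of the variance. By Theorem 1 with $\beta=1$, no deterministic polynomial-time algorithm guarantees 76% unless P = NP.

## 5. Proof of Theorem 1

The proof has three steps. We hide a vector in a subspace, show how to reduce the variance of any direction that fails to reveal it, and then assemble the data set.

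### 5.1. A Subspace That Hides a Direction

Write $w\in(\mathbb R^R)^N$ in blocks $w_u\in\mathbb R^R$. Call $w$ *$\delta$-spread* if $\sum_u\|w_u\|_\infty^2\le\delta\|w\|^2$.

**Lemma 1.** *For every $\delta>0$ there is an $R$ for which the following problem is NP-hard. The input is a rational subspace $H\subseteq(\mathbb R^R)^N$, in each of whose vectors all blocks have the same coordinate sum. The task is to distinguish:*

- *YES: $H$ contains a vector $v=(e_{\ell(u)})_{u\le N}$ whose blocks are standard basis vectors.*
- *NO: every vector of $H$ is $\delta$-spread.*

*Proof.* A Label Cover instance is a left-regular bipartite graph with a map $\pi_e$ from left labels to right labels on each edge $e=(u,u')$. Labelings $\ell,\ell'$ satisfy $e$ if $\pi_e(\ell(u))=\ell'(u')$. For every $\zeta>0$ there is an alphabet size $R_0$ for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\zeta$ fraction of edges can be satisfied (Arora et al., 1998; Raz, 1998).

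We transform the instance twice. Both transformations preserve satisfiability and left-regularity. Norms of functions below are $L^2$ norms under a uniformly random edge.

*Weighted soundness.* Let $K_1=\lceil1/\zeta\rceil$. Replace the left vertices and their labels by $K_1$-tuples. For each tuple $\mathbf u$, position $j$ and old edge $e=(u_j,u')$, join $\mathbf u$ to $u'$, with the map that applies $\pi_e$ to the $j$th label. We claim that in the NO case, for all labelings and all functions $f,f'\ge0$ on the two sides,

$$\mathbb E_e\big[f\,f'\,\mathbf 1\{e\text{ satisfied}\}\big]\le2\sqrt\zeta\,\|f\|\,\|f'\|.\tag{2}$$

Let $\bar f(u)=K_1^{-1}\sum_j\mathbb E[f(\mathbf u)\mid u_j=u]$. Centered functions of different coordinates are orthogonal, so the inequalities of Jensen and Bessel give $\operatorname{Var}\bar f\le\|f\|^2/K_1$.

Label each old vertex $u$ at random as follows. Draw $(\mathbf u,j)$ subject to $u_j=u$, with probability proportional to $f(\mathbf u)$, and use the $j$th label of $\mathbf u$. Use any label if $\bar f(u)=0$. Let $p_e$ be the probability that the old edge $e$ is satisfied. Then $\mathbb Ep_e^2\le\mathbb Ep_e\le\zeta$. The left side of (2) equals

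$$\mathbb E_e[\bar f f'p_e]\le(\mathbb Ef)\|f'\|\sqrt\zeta+\|\bar f-\mathbb Ef\|\,\|f'\|,$$

which proves the claim. The left alphabet now has size $R_1=R_0^{K_1}$.

*Smoothness.* Next take $K_2$-tuples of left vertices and of labels. An edge chooses a position and replaces the vertex there by a right neighbor. The resulting mixed tuple is its right endpoint. Its map acts as before in that position and as the identity elsewhere.

The edges split into copies of the previous instance, so (2) persists by averaging over the copies and applying Cauchy–Schwarz. Every fiber of every map has at most $R_1$ elements. Two distinct labels of a left vertex have the same image only if they differ solely in the chosen position. This has probability at most $1/K_2$. Put $R=R_1^{K_2}$, and let $N$ be the number of left vertices.

*The subspace.* Let $\pi_ew_u$ be the vector of sums of $w_u$ over the fibers of $\pi_e$. Define $H$ by two requirements: $\pi_ew_u$ depends only on the right endpoint $u'$, and all blocks have the same sum. Denote the common value of $\pi_ew_u$ by $w'_{u'}$. A satisfying labeling gives the vector required in the YES case.

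In the NO case, take $w\in H$ with $\mathbb E_u\|w_u\|^2=1$. Let $s_e$ be the largest value of $\min(|w_u(i)|,|w_u(i')|)$ over distinct $i,i'$ in a common fiber of $\pi_e$, or zero if there is no such pair. Summing over pairs gives $\mathbb E[s_e^4\mid u]\le\|w_u\|^4/K_2$. Hence $\Delta_e=R_1s_e$ satisfies $\|\Delta\|\le R_1K_2^{-1/4}$. Each fiber sum differs from the fiber's entry of largest modulus by at most $\Delta_e$.

Put $M(u)=\|w_u\|_\infty$ and $M'(u')=\|w'_{u'}\|_\infty$, the latter attained at the label $\ell'(u')$. Then $M(u)\le M'(u')+\Delta_e$. Let $f_j(u)$ be the $j$th largest modulus in $w_u$, attained at $\ell_j(u)$. For any $J\le R$,

$$M'(u')\le\Delta_e+\frac{\|w_u\|}{\sqrt J}+\sum_{j\le J}f_j(u)\,\mathbf 1\{\pi_e(\ell_j(u))=\ell'(u')\}.$$

Multiply by $M'(u')$ and average over edges. Using (2) and $\sum_{j\le J}\|f_j\|\le\sqrt J$, we obtain $\|M'\|\le\|\Delta\|+J^{-1/2}+2\sqrt{\zeta J}$. Therefore

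$$\|M\|\le2R_1K_2^{-1/4}+J^{-1/2}+2\sqrt{\zeta J}.$$

Choosing $J$, then $\zeta$, then $K_2$ makes this at most $\sqrt\delta$. ∎

### 5.2. Reducing the Variance of a Spread Direction

Let $\Pi$ be the law on $\{0,\pm1\}^R$ with independent symmetric coordinates, each zero with probability $\rho$. Let $\Pi_\ell$ be $\Pi$ conditioned on $\xi_\ell\ne0$. This conditioning gives coordinate $\ell$ a small advantage, which will make the hidden vector an exact leading eigenvector.

**Lemma 2.** *For $q\in(0,1)$ and $\rho\in(0,1/2)$ there is a $\theta>0$, independent of $R$, with the following property. For every $a\in\mathbb R^R$ and $\ell\le R$ there is a symmetric law $\Pi_{\ell,a}$ such that:*

1. *$\Pi_{\ell,a}\le\Pi/\big((1-q)(1-\rho)^2\big)$.*
2. *$\xi_\ell$ is a uniform sign independent of the other coordinates, and their covariance is $\prec I$.*
3. *If $\|a\|_\infty\le\theta\|a\|$, then $\mathbb E(a^T\xi)^2\le(1-h(q)+2\rho)\|a\|^2$.*

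*Proof.* If $a=0$ or $\|a\|_\infty>\theta\|a\|$, take $\Pi_\ell$. Otherwise let $b$ be $a$ with coordinate $\ell$ deleted, scaled to unit length. Put $X=\xi_{-\ell}/\sqrt{1-\rho}$ and $Z=b^TX$. Under $\Pi_\ell$, the $X_i$ are independent, centered, of unit variance and bounded by $\sqrt2$. For small $\theta$ we have $\|b\|_\infty\le2\theta$.

By smoothing the indicator of $[-c_q,c_q]$, fix an even, smooth, compactly supported $f:\mathbb R\to[0,1]$ with

$$\mathbb Ef(g)\ge1-q,\qquad \psi:=\frac{\mathbb Eg^2f(g)}{\mathbb Ef(g)}\le\min\{1,\ 1-h(q)+\rho\}.$$

Let $\Pi_{\ell,a}$ have density $f(Z)/\mathbb Ef(Z)$ with respect to $\Pi_\ell$. Implied constants below depend only on $f$.

For $i\ne j$, put $Z'=Z-b_iX_i-b_jX_j$. Under $\Pi_\ell$,

$$\begin{aligned}\mathbb E[X_iX_jf(Z)]&=\mathbb E\big[X_iX_j\big(f(Z)-f(Z'+b_iX_i)-f(Z'+b_jX_j)+f(Z')\big)\big]\\&=b_ib_j\big(\mathbb Ef''(Z)+O(\theta)\big).\end{aligned}$$

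Similarly, $\mathbb E[X_i^2f(Z)]=\mathbb Ef(Z)+O(\theta)$. The off-diagonal errors have Frobenius norm $O(\theta)$, and the diagonal errors have operator norm $O(\theta)$.

By the Berry–Esseen theorem, replacing $Z$ by $g$ in $\mathbb Ef(Z)$ and $\mathbb Ef''(Z)$ costs $O(\theta)$. Integration by parts gives $\mathbb Ef''(g)=\mathbb E(g^2-1)f(g)$. Thus under $\Pi_{\ell,a}$,

$$\operatorname{Cov}(\xi_{-\ell})=(1-\rho)\big(I-(1-\psi)bb^T\big)+O(\theta)$$

in operator norm. We also have $\mathbb Ef(Z)\ge1-q-O(\theta)$, $\Pi_\ell\le\Pi/(1-\rho)$ and $a_\ell^2\le\theta^2\|a\|^2$. The density is even and does not involve $\xi_\ell$. All three claims follow for small $\theta$. ∎

### 5.3. The Data Set and the Authentic Law

*Parameters.* By continuity we may take $\beta$ rational. Choose a rational $q$ slightly below $\epsilon/(\epsilon+\beta)$, and then a small rational $\rho<h(q)/2$ with

$$\frac{1+\beta q/(1-q)}{(1-\rho)^3}<1+\epsilon.\tag{3}$$

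Let the amplitude $r$ equal 1 ("high") with probability $\beta$, and $r_0$ ("low") otherwise. Since $\beta\le\mathcal L(\beta)\le1$, we can choose a rational $r_0\in(0,1]$ so that

$$\omega:=\beta/\mathbb Er^2\in[\mathcal L(\beta)-\rho,\ \mathcal L(\beta)].$$

The function $\alpha\mapsto1-T_\alpha(r^2)/\mathbb Er^2$ interpolates linearly between $(0,0)$, $(\beta,\omega)$ and $(1,1)$. It lies below the concave function $\mathcal L$. Hence a law whose leading component is a multiple of $\pm r$ is admissible.

Take $\theta$ from Lemma 2, and an instance $H$ of Lemma 1 with $\delta=\rho\theta^2$. Put $m=(NR+m_0)^2$, where $m_0$ is an arbitrarily large constant, and $n=n(m)$. Embed $(\mathbb R^R)^N$ in $\mathbb R^m$. Let $P$ be the orthogonal projection onto $H$, which is a rational matrix.

*The data set.* An *index* $\iota$ consists of a block $u$, a level (high or low) and a vector $\xi\in\{0,\pm1\}^R$. Its point is $y_\iota=rP(e_u\otimes\xi)$, where $r$ is the amplitude of the level. Its mass is

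$$\nu(u,\mathrm{high},\xi)=\frac{\beta\,\Pi(\xi)}{N(1-q)(1-\rho)^3},\qquad \nu(u,\mathrm{low},\xi)=\frac{(1-\beta)\,\Pi(\xi)}{N(1-\rho)^3}.$$

Let $\mathcal Y$ list $\lceil t\nu(\iota)\rceil$ copies of each $y_\iota$, followed by zero vectors up to length $n$. The copies fit for large $m_0$, by (3) and because there are only $2N3^R=O(\sqrt n)$ indices. The list $\mathcal Y$ is computable from $H$ in polynomial time.

Run the algorithm on $\mathcal Y$. Call its output $\hat w$, and put $w=P\hat w$. In the NO case $w$ is $\delta$-spread. If it failed to be $\delta$-spread on every YES instance, we could solve the problem of Lemma 1 in polynomial time. So there is a YES instance on which $w$ is $\delta$-spread. Fix it, together with its vector $v=(e_{\ell(u)})_u$.

*The authentic law.* Draw $u$ uniformly, and draw the level independently. At the high level draw $\xi\sim\Pi_{\ell(u),w_u}$, and at the low level draw $\xi\sim\Pi_{\ell(u)}$. Let $D$ be the law of the resulting point. It is symmetric, and

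$$\Sigma=\frac{\mathbb Er^2}{N}PBP,\qquad B=\bigoplus_u\Big(\omega\operatorname{Cov}\Pi_{\ell(u),w_u}+(1-\omega)\operatorname{Cov}\Pi_{\ell(u)}\Big).$$

By Lemma 2, $B\preceq I$, and the fixed vectors of $B$ are exactly those of the form $(c_ue_{\ell(u)})_u$. Such a vector lies in $H$ if and only if it is a multiple of $v$, because its block sums must agree. So $v$ spans the leading eigenspace of $\Sigma$. Moreover $v^Tz=r\xi_{\ell(u)}=\pm r$, so $D$ is admissible.

*The adversary.* Each index has probability at most $(1-\rho)\nu(\iota)$ under this sampling, and every nonzero $\nu(\iota)$ is at least a constant times $1/N$. By Chernoff and union bounds, with probability $1-o(1)$ no index is drawn more than $t\nu(\iota)$ times. The adversary then completes the sample to exactly $\mathcal Y$, and the algorithm outputs $\hat w$.

*The loss.* If $w=0$, the loss is 1. Otherwise $\mathrm{E.V.}(\hat w)\le w^TBw/\|w\|^2$. The blocks with $\|w_u\|_\infty>\theta\|w_u\|$ carry at most a fraction $\delta/\theta^2=\rho$ of $\|w\|^2$. Applying the third claim of Lemma 2 to the other blocks gives

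$$1-\frac{w^TBw}{\|w\|^2}\ge\omega(1-\rho)\big(h(q)-2\rho\big).\tag{4}$$

Taking $q$ close to $\epsilon/(\epsilon+\beta)$ and then $\rho$ small proves Theorem 1. ∎

## 6. Proofs of the Remaining Results

### 6.1. Validity of the Relaxed Variance Estimator

Put $k_0=\lceil\gamma^{-2}\rceil$.

**Condition 1.** *For all $s\ge0$ and all $W\succeq0$ of rank at most $k_0$, the fraction of authentic samples with $z_i^TWz_i>s$ is within $\gamma/2$ of $\Pr[z^TWz>s]$.*

These sets are defined by one inequality of bounded degree in $k_0m+1$ parameters, so their VC dimension is $O(k_0m)$ (Goldberg & Jerrum, 1995). By the Vapnik–Chervonenkis inequality, Condition 1 holds with probability at least $1-\gamma$ once $n\ge C(\gamma)m$. We assume it in the upper-bound proofs.

**Lemma 3.** *For every $W\succeq0$, we have $\operatorname{tr}(\Sigma W)\ge(1-\gamma)F(W)$. The vector $v$ in the definition of admissibility satisfies*

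$$F(vv^T)\ge(1-\mathcal L(\epsilon+2\gamma))\|\Sigma\|,\qquad F^\circ(vv^T)\ge(1-\mathcal L^\circ(\epsilon+7\gamma))\|\Sigma\|.$$

*Proof.* Let $\hat W=k_0^{-1}\sum_{j\le k_0}w_jw_j^T$ with independent $w_j\sim\mathcal N(0,W)$. Integrating Condition 1 over $s\in[0,c]$ gives

$$\frac1t\sum_{i\le t}\min(z_i^T\hat Wz_i,c)\le\operatorname{tr}(\Sigma\hat W)+\gamma c/2 .$$

The variable $z_i^T\hat Wz_i$ is distributed as $\chi\,z_i^TWz_i$, where $\chi=\chi^2_{k_0}/k_0$. Also $\min(\chi y,c)\ge\min(\chi,1)\min(y,c)$ and $\mathbb E\min(\chi,1)\ge1-\gamma$. Taking expectations,

$$(1-\gamma)\Big[\frac1t\sum_{i\le t}\min(z_i^TWz_i,c)-\gamma c\Big]\le\operatorname{tr}(\Sigma W).$$

The outliers contribute at most $\epsilon c$ to the normalized sum defining $F$. This proves the first claim.

The bound on $F(vv^T)$ follows from $S_{vv^T}(s)\ge\Pr[(v^Tz)^2>s]-\gamma$. Likewise $\mathbb E_GS_{Gvv^T}(s)\ge\Pr[g^2(v^Tz)^2>s]-2\gamma$, so $F^\circ(vv^T)\ge T_{\epsilon+7\gamma}(g^2(v^Tz)^2)$.

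Finally, $\mathbb E\min(X,c)=\min_\beta\{T_\beta(X)+\beta c\}$, with the minimum at $\beta=\Pr[X>c]$. So admissibility gives $\mathbb E\min((v^Tz)^2,c)\ge\mathbb E\min(\|\Sigma\|x^2,c)$ for every $c$. Conditioning on $g$ and applying (1) completes the proof. ∎

### 6.2. Proof of Theorem 2

The bound on $\mathrm{Loss}_{\rm exh}$ follows from Lemma 3 as $\gamma\to0$. The convex programs and matrix decompositions in the other two algorithms can be computed to exponentially small error in polynomial time. The estimates below have slack, and we suppress these errors.

*Algorithm 1.* Let $F^*$ be the maximum of $F(ww^T)$ over unit vectors, attained at $v_*$. If $F^*=0$, any output meets the bound from Lemma 3. Otherwise $F^*\ge2^{-\mathrm{poly}}$ in the input length, because some unit $w$ has $|w^Ty_i|\ge\|y_i\|/\mathrm{poly}(n,m)$ for all $i$. So $\tau$ falls below $F^*$ after polynomially many rounds.

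At each node, $M=(W-aa^T)+(a-b)(a-b)^T\succeq0$ and $\operatorname{tr}M\le9$. A node therefore has at most $36/\delta^2$ children, and the size of the tree depends only on $\gamma$.

We claim that the algorithm stops once $\tau\le F^*$. In that case $(v_*,v_*v_*^T)\in\mathcal K_\tau$. Consider a node with $\|v_*-b\|\le1$ at which it does not stop. First-order optimality gives

$$(v_*-b)^TM(v_*-b)\ge\|M\|_F^2>\delta^2.$$

Eigenvalues at most $\delta^2/2$ contribute at most $\delta^2/2$ to the left side. Hence some eigenvector used in step 3 has $(u^T(v_*-b))^2>\delta^2/18$. One of its two children reduces $\|v_*-b\|^2$ by more than $\delta^2/25$. Starting from the root, this cannot happen $25/\delta^2$ times, which proves the claim.

The algorithm thus stops with $F(W)\ge(1-\gamma)F^*$ and $\|W-aa^T\|_F\le\delta$. Its output has $\mathbb Eww^T=W$. For $0\preceq B\preceq I$, the parts of $w^TBw$ that are linear and quadratic in $\xi$ are uncorrelated. They have variances at most $4\delta$ and $2\delta^2$.

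Apply Chebyshev's inequality with $B=I$ and with $B=\Sigma/\|\Sigma\|$. By Lemma 3, with probability at least $1-12\gamma$,

$$\mathrm{E.V.}(w)\ge\frac{(1-\gamma)^2(1-\mathcal L(\epsilon+2\gamma))-\gamma}{1+\gamma}.$$

*Algorithm 2.* We use the following standard sample space.

**Lemma 4.** *For fixed $\gamma$, one can construct in polynomial time a multiset $\Omega\subset\mathbb Q^m$ with the following properties. A uniform $\xi\in\Omega$ has $\mathbb E\xi\xi^T=I$. For every unit $u$, the variable $(u^T\xi)^2$ is within Kolmogorov distance $\gamma$ of $g^2$.*

*Proof.* Let $\xi_j=K^{-1}\sum_{l\le K^2}\sigma_{jl}$, where the signs $\sigma_{jl}$ are uniform and $K$-wise independent. Such signs have an explicit sample space of size $(mK)^{O(K)}$. The first $K$ moments of $u^T\xi$ equal those of a unit-variance sum of independent signs with coefficients at most $1/K$. As $K\to\infty$, each fixed moment therefore tends to the Gaussian moment, uniformly in $m$ and $u$. By the method of moments, the Kolmogorov distance tends to zero uniformly. Take $K$ to be a large constant. ∎

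Let $W$ be the maximizer in step 1, and let $w=W^{1/2}\xi$. Since $n/t\le2$, we have $\mathbb E_\xi S_{ww^T}(s)\ge\mathbb E_GS_{GW}(s)-4\gamma$. Jensen's inequality gives

$$\mathbb E_\xi F(ww^T)\ge F^\circ(W)=F^\circ(W)\,\mathbb E_\xi\|w\|^2.$$

So the output satisfies $F(ww^T)/\|w\|^2\ge F^\circ(W)\ge F^\circ(vv^T)$. By Lemma 3, its expressed variance is at least $(1-\gamma)(1-\mathcal L^\circ(\epsilon+7\gamma))$. Letting $\gamma\to0$ proves the upper bounds.

*The bound for all algorithms.* Take $q,r,\omega$ as in Section 5.3, and a large constant $R$. For $j\le R$, let $D_j$ be the law of $r\xi\in\mathbb R^R\subseteq\mathbb R^m$, where $\xi$ is defined as follows. Start with uniform signs. At the high level only, set each coordinate other than $j$ to zero independently with probability $q$. The normalized covariance on $\mathbb R^R$ is diagonal, with entry 1 at $j$ and $1-\omega q$ elsewhere. Thus $D_j$ is admissible.

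Allow coordinate $j$ to be zeroed as well, and multiply the high-level mass by $1/(1-q)$. This gives a single finitely supported measure that dominates every $D_j$ and has mass $1+\beta q/(1-q)<1+\epsilon$. As before, with probability $1-o(1)$ the adversary can present a fixed data set that does not depend on $j$.

For some $j$, the unit output $w$ on this data set has $\mathbb Ew_j^2\le1/R$. Its loss under $D_j$ is at least $\omega q(1-R^{-1/2})$ with probability at least $1-R^{-1/2}$. Letting $R\to\infty$, $\omega\to\mathcal L(\beta)$ and $q\to\epsilon/(\epsilon+\beta)$ completes the proof. ∎

### 6.3. Proofs of the Corollaries

*Corollary 1.* Put

$$\Phi=\max_{\epsilon\le\beta\le1}\frac{\mathcal L(\beta)}{\beta}\log\frac{e\beta}{\epsilon}.$$

Let $Q(\beta)\le\mathcal L(\beta)/\beta$ be the upper $\beta$-quantile of $x^2$. From (1) and $\mathbb E(g^2-s)_+\le2e^{-s/2}$, for every $c>0$,

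$$\mathcal L^\circ(\epsilon)\le\epsilon c+\mathbb E(x^2g^2-c)_+\le\epsilon c+\mathcal L(\epsilon)+\int_\epsilon^12Q(\beta)e^{-c/(2Q(\beta))}d\beta .$$

Take $c=2K\Phi$ with $K>1$. In the integral, the exponential is at most $(\epsilon/(e\beta))^K$, and $Q(\beta)\le\mathcal L(\epsilon)/\epsilon$. Hence

$$\mathcal L^\circ(\epsilon)\le2K\epsilon\Phi+\frac K{K-1}\mathcal L(\epsilon).\tag{5}$$

Since $\mathcal L(\epsilon)\le\epsilon\Phi$, the choice $K=2$ gives $\mathcal L^\circ(\epsilon)\le6\epsilon\Phi$. The ratio $h(y/(1+y))/(y\log(e/y))$ is positive and continuous on $(0,1]$ and tends to 2 at zero. So Theorem 1 gives $\mathrm{Loss}_{\rm det}\ge c_0\epsilon\Phi$ for a universal $c_0>0$. The lower bound $\mathcal L(\epsilon)/2$ is the case $\beta=\epsilon$ of Theorem 2.

For the asymptotics, put $\Lambda=\log(1/\epsilon)$ and $\beta=\epsilon^\alpha$ with $0<\alpha<1$. The lower bounds of Theorems 2 and 1 are asymptotic to $\kappa\alpha^p\epsilon\Lambda^p$ and $2\kappa\alpha^p(1-\alpha)\epsilon\Lambda^{p+1}$ respectively. Taking suprema over $\alpha$ gives the stated constants.

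The first constant matches $\mathcal L(\epsilon)$. For the second, the hypothesis and the monotonicity of $\mathcal L(\beta)/\beta$ give $\Phi\sim\kappa\Lambda^{p+1}\sup_\alpha\alpha^p(1-\alpha)$. In particular $\mathcal L(\epsilon)=o(\epsilon\Phi)$. Letting $\epsilon\to0$ and then $K\downarrow1$ in (5) gives the matching upper bound. ∎

*Corollary 2.* Fixing the random bits gives a deterministic algorithm. Theorem 1 with $\beta=1$ therefore bounds the attainable expected loss below by $h(\lambda)/k$. The last construction in Section 6.2 bounds it below by $\lambda$.

For the upper bound, run Algorithm 2 with $G$ approximating $\chi=\chi_k^2/k$. Build $\Omega$ with tolerance $\gamma/k$, and use $k^{-1}\sum_{j\le k}w_jw_j^T$, indexed by $\Omega^k$, in place of $ww^T$. The same proof gives unit vectors $u_1,\dots,u_k$ and probabilities $p_j$ with

$$\sum_jp_j\,\mathrm{E.V.}(u_j)\ge(1-\gamma)\,T_{\epsilon+7\gamma}(\chi).$$

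Since $\sum_j\lfloor2kp_j\rfloor\ge k$, we can assign the $k$ seeds so that $u_j$ is output with probability at most $2p_j$. This at most doubles the expected loss. Finally, $\Pr[\chi>s]\le2^{k/2}e^{-ks/4}$. Taking $c=2+4\log(1/\epsilon)/k$ in (1) gives $1-T_\epsilon(\chi)\le\epsilon(6+4\log(1/\epsilon)/k)$. ∎

### 6.4. Proof of Theorem 3

For the upper bounds, apply Section 6.1 to the law of the observed sample $z'$ and its second-moment matrix. Replacing $o(n)$ points changes the frequencies in Condition 1 by $o(1)$. For unit $w$, we have $\mathbb E|(w^Tz')^2-(w^Tz)^2|=O(\|\Sigma\|^{1/2})$. Since $T_\beta$ is 1-Lipschitz in $L^1$, the bounds on the expressed variance change by $O(\|\Sigma\|^{-1/2})$.

For the lower bound, scale the construction of Section 5.3 so that $\|\Sigma\|\to\infty$. Let $\tilde{\mathcal Y}$ be $\mathcal Y$ with independent noise added to all $n$ points, followed by rounding. It can be sampled in polynomial time with negligible error. Normalize the algorithm's output $\hat w$ to unit length. Since NP ⊄ BPP, there is a YES instance on which $P\hat w$ is $\delta$-spread with probability at least $1/2$.

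Partition the unit ball of $H$ into $e^{O(NR)}$ cells of diameter at most $\rho$. Some cell contains a $\delta$-spread vector $w^0$ and receives $P\hat w$ with probability at least $e^{-O(NR)}\ge e^{-O(\sqrt n)}$. Let $\mathcal E$ be the set of inputs that lead to this cell, and construct $D$ from $w^0$. On $\mathcal E$, the loss is at least the right side of (4) minus $2\rho$.

With probability $1-o(1)$, the adversary can add noisy copies to obtain a data set distributed as $\tilde{\mathcal Y}$. If it does not see the indices of the authentic samples, it draws them from their conditional law. The $n$ points of $\tilde{\mathcal Y}$ are independent. By McDiarmid's inequality, its Hamming distance from $\mathcal E$ is, with probability $1-o(1)$, at most

$$\sqrt{n\log(1/\Pr\mathcal E)}+\sqrt{n\log n}=O(n^{3/4}).$$

The adversary changes that many points to move the data set into $\mathcal E$. ∎

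## 7. Conclusions

We have shown that lossless derandomization of robust PCA does not extend to signals whose tail is controlled only along the leading component, unless P = NP. For the usual light tails, determinism costs one logarithmic factor, and we have found the sharp constants as $\lambda\to0$. For fixed $\lambda$, our bounds agree only up to a universal factor. The hard laws have growing rank and may have heavy tails in other directions. Whether a separation persists when every direction is sub-Gaussian remains open.
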